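# The optimal risk for estimating a unitary operation in SU(d), to second order and uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest average infidelity with which an operation $U\in SU(d)$ can be estimated from $N$ uses. It equals $x+O(x^2)$, where $x=C_d/(N+d(d+1)/2)^2$, $dC_d$ is the first Dirichlet eigenvalue of the ordered simplex, and the constant in the $O$ depends on neither $N$ nor $d$. This gives the optimal coefficients of $N^{-2}$ and $N^{-3}$ in every dimension, and proves a conjecture of Yoshida, Yoshida and Murao. We evaluate $C_d$ up to a relative error $O(d^{-4/3})$ through the zeros of the Airy function. For $d=3$ we obtain the optimal risk in closed form for every $N$.

## I. Introduction

How many uses of an unknown unitary operation are needed to estimate it with a prescribed fidelity? The order of magnitude is known. Here we look for the number itself.

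Acín, Jané and Vidal [1] found the form of the optimal input state, with one free coefficient for each irreducible representation. For $SU(2)$ the best coefficients give the risk $\pi^2/N^2$ to leading order [2–4]. For general $d$, Chiribella, D'Ariano and Sacchi [5] reduced the choice of coefficients to an eigenvalue problem. It was later shown that using the device sequentially does not help [6].

Kahn [7] proved that the optimal rate is $1/N^2$ for every $d$. His strategy has risk $C/N^2+O(N^{-3})$ with an explicit $C$, and he left the best constant open. The best constant is now known to be of order $d^4$. The upper bound is due to Yang, Renner and Chiribella [8]. The lower bound is due to Yoshida *et al.* [10], who adapted an argument of Haah *et al.* [9].

The same paper [10] shows that the optimal fidelity equals that of deterministic port-based teleportation with $N+1$ ports. For that task, Christandl *et al.* [11] had achieved the constant
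$$C_d=\Lambda_d/d,$$
where $\Lambda_d$ is the first eigenvalue of the Dirichlet Laplacian on the $(d-1)$-dimensional simplex
$$\Omega_d=\{x\in\mathbb R^d:\ x_1>\dots>x_d>0,\ x_1+\dots+x_d=1\}.$$

The closest work to ours is that of Yoshida, Yoshida and Murao [12]. Using a graph Laplacian and finite elements, they proved that $C_d$ is optimal for $d=2,3$, with a remainder $O(N^{-3})$ and $C_3=56\pi^2/9$. They conjectured optimality for all $d$. They also evaluated Kahn's constant as $(d^2-1)(3d-2)(3d-1)/6\sim 1.5\,d^4$. The unconditional lower bound of order $d^4$ that they record is about $2.8\times10^{-6}d^4$.

We prove that, for all $d\ge2$ and $N\geq1$, the optimal risk is
$$\frac{C_d}{M^2}+O\!\left(\frac{d^8}{M^4}\right),\qquad M=N+\frac{d(d+1)}2,\tag{1.1}$$
with an absolute constant in the remainder. The leading term settles the conjecture, and the shift from $N$ to $M$ gives the next term. Since $C_d$ is of order $d^4$, the relative error in (1.1) is of the order of the risk itself, however large $d$ is. As a consequence, when the target risk is small compared with $d^{-4}$, formula (1.1) fixes the optimal number of uses to within one. We also show that
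$$C_d=\frac{9\pi^2}{125}\Big(d^4+\frac54d^3\Big)+O(d^{8/3}),$$
so that Kahn's risk is about $2.11$ times the optimum in high dimension.

Errors of second order in the mesh size are classical for finite differences on certain convex polygons in the plane [14]. The difficulty here is to obtain such an error on a simplex of any dimension, with no loss in $d$. We do this by comparing the optimal risks for $N$ and $N\pm1$ uses through an exact identity.

Section II turns the problem into a lattice eigenvalue problem. Sections III and IV find the risk up to a relative error $O(1/d+d^4/M^2)$, from below and from above. Section V derives the identity, and Section VI uses the first estimate to bound its error terms. Section VII identifies the constant and collects the results in Theorem VII.2.

Throughout, the constants in $O(\cdot)$ and $\asymp$ are absolute. A subscript $d$ marks the exceptions.

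## II. Setting of the problem

A strategy makes $N$ calls to the channel $\rho\mapsto U\rho U^*$ and returns $\hat U\in SU(d)$. It may use ancillas and arbitrary operations between the calls. The cost is $1-|\operatorname{Tr}U^{-1}\hat U|^2/d^2$. The Bayes risk is the expected cost for a Haar-distributed $U$, and the pointwise risk is the supremum over $U$ of the expected cost. We start from the following known result.

**Theorem II.1** ([5,6]; see [7, Sec. IV] and [12, Sec. III B] for this form). *The minimal Bayes risk and the minimal pointwise risk are both equal to*
$$1-\frac1{d^2}\max_c\sum_{|\mu|=N+1}\Big(\sum_{\lambda:\ \mu=\lambda+\Box}c(\lambda)\Big)^2 .$$
*Here $\lambda$ and $\mu$ are Young diagrams with at most $d$ rows, and $c$ ranges over real unit vectors indexed by the diagrams with $N$ boxes. The minimum is attained by a parallel covariant strategy, possibly with an ancilla.*

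For functions $c$ on $\mathbb Z^d$, define
$$(Z_jc)(l)=c(l-e_j),\qquad (L_jc)(l)=l_j\,c(l),\qquad Z=Z_1+\dots+Z_d .$$
The Fourier transform $c\mapsto\sum_lc(l)e^{\mathrm i l\cdot\theta}$ turns $Z_j$ into $e^{\mathrm i\theta_j}$ and $L_j$ into $-\mathrm i\partial_j$. We identify trigonometric polynomials with the corresponding operators. With $\theta_{jk}=\theta_j-\theta_k$, put
$$w_{jk}=|Z_j-Z_k|^2=2-2\cos\theta_{jk},\qquad w=\sum_{j<k}w_{jk}=d^2-|Z|^2 .$$

Let $\mathbb N=\{1,2,\dots\}$, and call $|l|=\sum_jl_j$ the level of $l$. Let $V_M$ be the space of real antisymmetric functions on $\mathbb Z^d$ supported on the points of $\mathbb N^d$ of level $M$. It is nonzero exactly when $M\ge d(d+1)/2$.

Set $l_j=\lambda_j+d+1-j$ and extend $c(\lambda)/\sqrt{d!}$ antisymmetrically. This identifies the coefficient vectors of Theorem II.1 with the unit vectors of $V_M$, where $M=N+d(d+1)/2$. The sum in the theorem becomes $\|Zc\|^2$. The optimal risk is therefore
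$$R_d(M)=\frac{E_d(M)}{d^2},\qquad E_d(M)=\min_{c\in V_M,\ \|c\|=1}\langle c,wc\rangle>0. \tag{2.1}$$

The operator $Z$ maps $V_M$ into $V_{M+1}$. By Cauchy–Schwarz on the Fourier side,
$$\|Z^{k+1}c\|/\|Z^kc\|\ \text{ is nondecreasing in }k. \tag{2.2}$$
In particular $R_d$ is nonincreasing. We write
$$\xi=d^4/M^2 .$$

We also need the zeros $-a_1>-a_2>\cdots$ of the Airy function. They satisfy $a_1=2.338\ldots$ and $a_k=(\frac{3\pi}2(k-\frac14))^{2/3}(1+O(k^{-2}))$ [18]. Define
$$A_d=\sum_{k=1}^da_k,\qquad B_d=\frac{4A_d^3}{27d},\qquad \gamma=\frac{9\pi^2}{125}.$$
Then $a_{d+1}-a_d\asymp d^{-1/3}$ and $A_d=\frac35(\frac{3\pi}2)^{2/3}(d+\frac14)^{5/3}+O(1)$, so that
$$B_d=\gamma d^4\Big(1+\frac5{4d}+O(d^{-5/3})\Big).\tag{2.3}$$

The operator $-\partial_x^2+tx$ on $(0,\infty)$, with a Dirichlet condition, has eigenvalues $\alpha_k=t^{2/3}a_k$. Its normalized eigenfunctions are $u_k\propto\operatorname{Ai}(t^{1/3}x-a_k)$. Given a real $m>0$, we always take
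$$t=\Big(\frac{2A_d}{3m}\Big)^3,\qquad y=\frac{B_d}{m^2}.$$
With this choice,
$$\sum_{k\le d}\alpha_k=3dy,\qquad tm=2dy,\qquad \alpha_d\asymp y\asymp\frac{d^4}{m^2},\qquad\frac{\alpha_d}t\asymp\frac md. \tag{2.4}$$

## III. Why no strategy can do much better than $B_d/M^2$

The operator $\sum_j|Z_j-1|^2$ describes $d$ independent fermions, while $w$ does not. He, Li and Yang [13] used the ground state of this operator in a box to build a probe for the diamond distance. To use the operator in a lower bound, we must fix the common phase of the $\theta_j$, which $w$ does not see. We do so with the sine window of phase estimation [19].

**Lemma III.1.** *For all $m>0$ and all integers $n\ge d(d+1)/2$,*
$$R_d(n)\ge y\Big(3-\frac{2n}m\Big)-O\big(y\,(d^{-4/3}+y)\big).$$

*Proof.* Let $\varepsilon_1\le\varepsilon_2\le\cdots$ be the eigenvalues of the quadratic form
$$h(v)=\sum_{l\ge0}(v(l+1)-v(l))^2+t\sum_{l\geq1} l\,v(l)^2,\qquad v(0)=0,$$
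on $\ell^2(\mathbb N)$. We compare them with the $\alpha_k$ by linear interpolation, a classical device (see [15]). The piecewise linear interpolant $u$ of $v$ satisfies
$$\int(u'^2+txu^2)\le h(v),\qquad \int u^2\ge\|v\|^2-\frac{h(v)}6.$$
The min-max principle gives $\varepsilon_k\ge\alpha_k(1-\varepsilon_k/6)$, and hence $\varepsilon_k\ge\alpha_k(1-\alpha_k/6)$. So every antisymmetric unit vector $\Psi\in\ell^2(\mathbb N^d)$ satisfies
$$\sum_j\Big(\|(Z_j-1)\Psi\|^2+t\langle\Psi,L_j\Psi\rangle\Big)\ge\sum_{k\le d}\varepsilon_k\ge3dy\Big(1-\frac{\alpha_d}6\Big).\tag{3.1}$$

Let $c\in V_n$ be a minimizer in (2.1), and let $\sigma=\|Zc\|=d\sqrt{1-R_d(n)}$. Put $q=\lceil md^{-4/3}\rceil$ and
$$\Psi=\sum_{k=0}^{q-1}\chi_k\frac{Z^kc}{\|Z^kc\|},\qquad\chi_k=\sqrt{\frac2{q+1}}\,\sin\frac{\pi(k+1)}{q+1}.$$
The mean level of $\Psi$ is $n+(q-1)/2$. By (2.2),
$$\langle\Psi,Z\Psi\rangle\ge\sigma\sum_k\chi_k\chi_{k+1}=\sigma\cos\frac{\pi}{q+1}.$$
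Therefore $\sum_j\|(Z_j-1)\Psi\|^2\le2(d-\sigma)+d\pi^2/q^2$. Inserting this in (3.1) and using (2.4), we get
$$\eta:=2\Big(1-\frac\sigma d\Big)\ge y\Big(3-\frac{2n}m\Big)-\frac{y\alpha_d}2-\frac{y(q-1)}m-\frac{\pi^2}{q^2}.$$
The last three terms are $O(y(d^{-4/3}+y))$.

Finally, $R_d(n)=\eta-\eta^2/4$, and this expression is increasing on $[0,2]$. Hence $R_d(n)\ge\min(\eta,3y)-9y^2/4$, which proves the lemma. ∎

## IV. Choice of coefficients that nearly reach this bound

We first build a state whose level is only approximately fixed, and then select one of its levels. Put $\delta=1/d+d^4/m^2$.

**Lemma IV.1.** *For every $m>0$ there is a real antisymmetric unit vector $\Psi\in\ell^2(\mathbb N^d)$ such that*
$$\langle\Psi,w\Psi\rangle\le d^2y,\qquad\Big\|\Big(\sum_jL_j-m\Big)\Psi\Big\|=O(m\delta).$$

*Proof.* Let $\Phi(x)=\det(u_k(x_j))_{j,k\le d}/\sqrt{d!}$ on $(0,\infty)^d$, and write $|x|=\sum_jx_j$. The virial identities $\|u_k'\|^2=\alpha_k/3$ and $t\int xu_k^2=2\alpha_k/3$ give
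$$\|\nabla\Phi\|^2=dy,\qquad\int|x|\,\Phi^2=m.\tag{4.1}$$

The function $\Phi$ is the antisymmetric ground state of $-\Delta+t|x|$, and the spectral gap above it is $\alpha_{d+1}-\alpha_d\asymp d^3/m^2$. The function $(|x|-m)\Phi$ is orthogonal to $\Phi$. Its quadratic form, with the ground energy subtracted, equals $\int\|\nabla|x|\|^2\Phi^2=d$. Hence
$$\|(|x|-m)\Phi\|=O(m/d).\tag{4.2}$$

We carry $\Phi$ to the lattice with the Laguerre basis of $L^2(0,\infty)$,
$$\phi_l(x)=2(-1)^{l-1}e^{-2x}\mathcal L_{l-1}(4x),\qquad l\in\mathbb N .$$
Let $W$ be the unitary map $(Wu)(l)=\langle\phi_l,u\rangle$, and let $\Psi=W^{\otimes d}\Phi$.

The Laplace transform of $\phi_l$ is $\frac2{2+p}\big(\frac{2-p}{2+p}\big)^{l-1}$. So the shift $\phi_l\mapsto\phi_{l+1}$ multiplies it by $\frac{2-p}{2+p}$. For imaginary $p$ this factor is within $|p|$ of $1$. By Plancherel's theorem, $\|(Z_j-1)\Psi\|\le\|\partial_j\Phi\|$. Since
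$$w=d^2-|Z|^2\le2d(d-\operatorname{Re}Z)=d\sum_j|Z_j-1|^2,$$
the first claim follows from (4.1).

The Laguerre equation reads $l\phi_l=(\frac12+x+\mathcal D)\phi_l$, with $\mathcal D=-\frac14\partial_x\,x\,\partial_x$. We need a bound on
$$\mathcal Du_k=-\tfrac14\big(u_k'+x(tx-\alpha_k)u_k\big).$$
Multiplying the equation of $u_k$ by $x^ru_k$, for $r\geq1$, and integrating gives
$$t\int x^{r+1}u_k^2\le\alpha_k\int x^ru_k^2+\frac{r(r-1)}2\int x^{r-2}u_k^2 .$$
As $t^2\le\alpha_k^3$, induction gives $\int x^ru_k^2=O((\alpha_k/t)^r)$ for $r\le4$. It follows that $\|\mathcal Du_k\|=O(\alpha_k^2/t)$.

Now $\sum_j\mathcal D_j\Phi$ is a sum of $d$ determinants, in each of which one $u_k$ is replaced by $\mathcal Du_k$. Its norm is at most $\sum_k\|\mathcal Du_k\|=O(my)$. Together with (4.2), this gives
$$\Big\|\Big(\sum_jL_j-m\Big)\Psi\Big\|\le\frac d2+O\Big(\frac md+my\Big).$$
This is $O(m\delta)$, because $m\delta\ge2d^{3/2}$. ∎

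**Proposition IV.2.** *For all $d\ge2$ and $M\ge d(d+1)/2$,*
$$R_d(M)=\gamma\xi\,\big(1+O(1/d+\xi)\big).$$
*In particular $R_d(M)=O(\xi)$.*

*Proof.* The lower bound is Lemma III.1 with $m=n=M$, together with (2.3).

For the upper bound, let $p_n$ be the squared norm of the component of $\Psi$ at level $n$. Since $w$ preserves levels, Lemma IV.1 gives
$$\sum_np_nR_d(n)\le y,\qquad\sum_np_n|n-m|=O(m\delta).$$
By Lemma III.1 there is an absolute $\kappa_0$ such that
$$\rho(n):=R_d(n)/y-3+2n/m+\kappa_0\delta\ge0$$
for every $n\geq d(d+1)/2$. The two estimates above give $\sum_np_n\big(\rho(n)+|n-m|/m\big)=O(\delta)$. Both summands are nonnegative, so both are $O(\delta)$ for some $n$ with $p_n>0$. Thus, for an absolute $\kappa_1$ and some level $n$,
$$n\le m(1+\kappa_1\delta),\qquad R_d(n)\le y(1+\kappa_1\delta).$$

Let $\kappa_2=\kappa_1(\kappa_1+2)^2$. If $\kappa_2\xi>1$, the upper bound follows from $R_d\le1$. Otherwise take $m=M/(1+\kappa_1/d+\kappa_2\xi)$. Then $\kappa_1\delta\le\kappa_1/d+\kappa_2\xi$, so $n\le M$. Hence
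$$R_d(M)\le R_d(n)\le\gamma\xi\,(1+O(1/d+\xi)).\qquad ∎$$

## V. Formulas for the effect of one use more or less

Fix a unit minimizer $c\in V_M$ in (2.1). Write $E=E_d(M)$, and $\langle r\rangle=\langle c,rc\rangle$ for an operator $r$.

To pass to level $M-1$ we dilate $c$ by linear interpolation. The operator that does this, and its adjoint, are
$$K=\sum_jL_jZ_j^{-1},\qquad(Kc)(l)=\sum_jl_j\,c(l+e_j),\qquad K^*=\sum_jZ_jL_j .$$
They commute with permutations and preserve support in $\mathbb N^d$. So $KV_M\subset V_{M-1}$ and $K^*V_M\subset V_{M+1}$.

Let $P$ be multiplication by the indicator of $\mathbb N^d$, and let $H_{jk}=Pw_{jk}P$. Minimality of $c$ gives $\sum_{j<k}H_{jk}c=Ec$. Define
$$S_-=\langle Kc,(w-E)Kc\rangle,\qquad S_+=\langle K^*c,(w-E)K^*c\rangle,$$
and the two error terms
$$G=\sum_{j<k}\sum_{l}l_jl_k\big(c(l+e_j)-c(l+e_k)\big)^2,$$
$$T=\sum_{i<j}\langle(L_i+L_j-1)H_{ij}c,H_{ij}c\rangle+\sum_{i,j,k\text{ distinct}}\langle(L_i-1)H_{ij}c,H_{jk}c\rangle .$$

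**Lemma V.1.** *With these notations,*
$$\|Kc\|^2=(M-1)(M-d)-G,\qquad\|K^*c\|^2=M(M-d+1)-G,\tag{5.1}$$
$$S_-=(2M-2d+1)E-T/2,\tag{5.2}$$
$$S_+\le-(2M-2d-1)E+T/2.\tag{5.3}$$

*Proof.* Lagrange's identity gives
$$(Kc)(l)^2=|l|\sum_jl_jc(l+e_j)^2-\sum_{j<k}l_jl_k\big(c(l+e_j)-c(l+e_k)\big)^2 .$$
Summing over $l$ proves the first formula in (5.1). The second follows from $[K,K^*]=\sum_j(2L_j-1)$.

For (5.2) we use that, for any real trigonometric polynomial $r$,
$$\operatorname{Re}\langle L_ic,\mathrm irc\rangle=\tfrac12\langle\partial_ir\rangle.\tag{5.4}$$

*Step 1: boundary values.* Put $X_j=\sum_{i\ne j}w_{ij}$, so that $\sum_jX_j=2w$. Put also $b=(w-E)c$. Then $Pb=0$.

Let $F_j$ be the set of $l$ with $l_j=0$ and all other coordinates positive. Outside $\mathbb N^d$, the function $w_{ij}c$ is supported on $F_i\cup F_j$. On $F_j$ we have, for $i\ne j$,
$$(w_{ij}c)(l)=-c(l+e_j-e_i),\qquad X_jc=b,\qquad X_ic=w_{ij}c.\tag{5.5}$$

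*Step 2: the commutator.* A direct computation gives $[w_{jk},K]=w_{jk}(Z_j^{-1}+Z_k^{-1})$. Thus
$$\omega:=[w,K]=\sum_jX_jZ_j^{-1}.$$
Since $K^*Kc\in V_M$ is orthogonal to $b$,
$$S_-=\langle Kc,\omega c\rangle=\sum_i\langle(L_i-1)c,Z_i\omega c\rangle .$$
Split $Z_i\omega$ into real and imaginary parts:
$$Z_i\omega=2w-\frac12\sum_{j\neq i}w_{ij}X_j+\mathrm ir_i,\qquad r_i=\sum_{j\ne i}X_j\sin\theta_{ij}.$$
Using $\cos\theta_{ij}=1-w_{ij}/2$ and $\sin^2\theta_{ij}=w_{ij}-w_{ij}^2/4$, we find
$$\sum_i\partial_ir_i=\sum_{i\ne j}\big(X_j\cos\theta_{ij}+2\sin^2\theta_{ij}\big)=2(d+1)w-\frac12\sum_jX_j^2-\sum_{i<j}w_{ij}^2 .$$
We apply (5.4) to $r_i$. In the real part of the inner product we may commute $w_{ij}$ with $L_i$, because their commutator is a purely imaginary function. The result is
$$S_-=(2M-d+1)E+\frac14\sum_j\|X_jc\|^2-\frac12\sum_{i<j}\|w_{ij}c\|^2-\frac12\sum_{i\ne j}\langle L_iw_{ij}c,X_jc\rangle.\tag{5.6}$$

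*Step 3: the boundary part of the last sum.* Since $L_i$ vanishes on $F_i$, the points outside $\mathbb N^d$ contribute to the last sum in (5.6) the amount
$$\beta=-\sum_j\sum_{l\in F_j}b(l)\sum_{i\ne j}l_i\,c(l+e_j-e_i).$$
We evaluate it by a lattice version of Rellich's identity [17]. Let $s_i=\sum_k\sin\theta_{ik}$ and
$$\Gamma=2\mathrm i\sum_iL_is_i=\sum_{i,k}L_i(Z_iZ_k^{-1}-Z_kZ_i^{-1}).$$
On $F_j$ we have $(\Gamma c)(l)=\sum_{i\ne j}l_i\,c(l+e_j-e_i)$. So $\beta=-\langle\Gamma c,(w-E)c\rangle$.

We have $\partial_iw=2s_i$ and $\sum_i\partial_is_i=d^2-d-w$. By (5.4),
$$\beta=\sum_i\big\langle s_i\,\partial_iw-(w-E)\,\partial_is_i\big\rangle=2\sum_i\langle s_i^2\rangle+\|b\|^2 .$$
Next, $Z_i\bar Z=d-X_i/2+\mathrm is_i$ has squared modulus $d^2-w$. Hence $\sum_is_i^2=dw-\frac14\sum_iX_i^2$, and
$$\beta=2dE+\|b\|^2-\frac12\sum_j\|X_jc\|^2 .$$

*Step 4: cancellation.* Substituting in (5.6) gives
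$$S_-=(2M-2d+1)E+\frac12\Big(\sum_j\|X_jc\|^2-\sum_{i<j}\|w_{ij}c\|^2-\|b\|^2\Big)-\frac12\sum_{i\ne j}\langle L_iH_{ij}c,PX_jc\rangle .$$
By (5.5), the contributions of each $F_j$ to the large parenthesis cancel. The parenthesis therefore equals $\sum_j\|PX_jc\|^2-\sum_{i<j}\|H_{ij}c\|^2$. Expanding $PX_jc=\sum_{k\ne j}H_{jk}c$ gives (5.2).

*Step 5: the upward step.* We have $[w,K^*]=-\bar\omega$, and $KK^*c$ is orthogonal to $b$. So $S_+=-\langle c,\omega K^*c\rangle$, and $S_++S_-=\langle[K^*,\omega]\rangle$. From $\omega=d\bar Z-Z\sum_jZ_j^{-2}$ we get
$$[K^*,\omega]=-d^2+2|Z|^2-\Big|\sum_jZ_j^2\Big|^2=\sum_{j<k}|Z_j^2-Z_k^2|^2-2w\le2w .$$
Thus $S_+\le2E-S_-$, which is (5.3). ∎

## VI. Bounds on the error terms that do not depend on $d$

The term $T$ involves fourth-order differences of $c$, and we must bound it by the square of the energy without losing a factor $d$. We first show that its cross terms have a sign. This is a lattice analogue of the identity behind the $H^2$ estimate on convex polygons [16].

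**Lemma VI.1.** *Let $i,j,k$ be distinct, and put $I(\psi)=\langle\psi H_{ij}c,H_{jk}c\rangle$. Then*
$$I(L_j)\ge0,\qquad I(1)\ge0,\qquad|I(L_i-1)|\le I(L_i).$$

*Proof.* By Step 1 above,
$$I(\psi)=\langle\psi w_{ij}c,w_{jk}c\rangle-\sum_{l\in F_j}\psi(l)\,c(l+e_j-e_i)\,c(l+e_j-e_k).\tag{6.1}$$
Let $D=(Z_j^{-1}-Z_i^{-1})(Z_j^{-1}-Z_k^{-1})$ and $g=Dc$. The function $g$ is supported where $l_i\ge0$ and $l_j\ge-1$. Where $l_j=-1$ it equals $c(l+2e_j)$.

We have $|D|^2=w_{ij}w_{jk}$, and $D$ is a real function times $e^{-\mathrm i(\theta_j+\theta_i/2+\theta_k/2)}$. Commuting $L_j$ or $L_i$ through $D$ and taking real parts gives
$$\langle L_jw_{ij}c,w_{jk}c\rangle=\langle(L_j+1)g,g\rangle,$$
$$\langle(L_i+\alpha)w_{ij}c,w_{jk}c\rangle=\langle(L_i+\alpha+\tfrac12)g,g\rangle\qquad(\alpha\in\mathbb R).$$

For $\psi=L_j$ the boundary sum in (6.1) vanishes. So $I(L_j)\ge0$.

For $\psi=L_i+\alpha$ with $\alpha\ge-\frac12$, the inequality $2uv\le u^2+v^2$ bounds the boundary sum above by
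$$\sum_{l:\ l_j=1}(l_i+\alpha+\tfrac12)\,c(l)^2 .$$
This is exactly the contribution of the layer $l_j=-1$ to $\langle(L_i+\alpha+\frac12)g,g\rangle$. The other layers contribute nonnegative amounts. Hence $I(L_i+\alpha)\ge0$.

Letting $\alpha\to\infty$ gives $I(1)\ge0$. Taking $\alpha=-\frac12$ gives $I(1)\le2I(L_i)$. The last claim follows from these two inequalities. ∎

The second ingredient is that removing two of the $d$ coordinates lowers the minimal energy by at most a fraction $O(1/d)$. This is where Proposition IV.2 is used.

**Lemma VI.2.** *If $\xi\le1/d$, then $0\le G=O(M^2\xi)$ and $|T|=O(ME\xi)$.*

*Proof.* Let $Q=L_1+L_2$ and $H'=\sum_{3\le j<k}H_{jk}$. The operators $Q$, $H_{12}$ and $H'$ commute with each other.

We claim that there is an absolute $\kappa$ with the following property. If $v$ is real, supported on the points of $\mathbb N^d$ of level $M$, and antisymmetric in $l_3,\dots,l_d$, then
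$$\langle v,(E-H')v\rangle\le E\,\Big\langle v,\Big(\frac\kappa d-\frac QM\Big)v\Big\rangle.\tag{6.2}$$
For $d$ below any fixed $d_0$, this follows from $H'\ge0$ and $Q\le M$, provided $\kappa\ge2d_0$.

For $d\ge d_0$, fix $l_1$ and $l_2$, and let $q=l_1+l_2$. On this slice, $H'\ge E_{d-2}(M-q)$. Put $q'=\min(q,\lceil M/2\rceil)$, so that $2q'\ge q$ and $M-q'\geq M/3$. Apply Proposition IV.2 to $(d,M)$ and to $(d-2,M-q')$. Both relative errors are $O(1/d)$. For $d_0$ large enough we obtain
$$E_{d-2}(M-q)\ge E_{d-2}(M-q')=\frac{E\,(1+O(1/d))}{(1-q'/M)^{2}}\ge E\Big(1+\frac qM-O(1/d)\Big).$$
This proves (6.2).

Now define
$$\mu_r=\langle c,Q^rH_{12}c\rangle,\qquad J_r=\langle Q^rH_{12}c,(E-H')c\rangle .$$
By symmetry, $\binom d2\mu_0=E$. The eigenvalue equation gives
$$(E-H')c=H_{12}c+\sum_{k\ge3}(H_{1k}+H_{2k})c .$$
Lemma VI.1 then shows that $J_0\ge0$ and $J_1\ge0$. Bounding the terms of $T$ one by one with the same lemma, and using symmetry, we also get
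$$|T|\le\binom d2J_1 .$$

Apply (6.2) to $v=Q^{r/2}H_{12}^{1/2}c$. For $r=0,1$ this gives
$$0\le J_r\le E\Big(\frac\kappa d\,\mu_r-\frac{\mu_{r+1}}M\Big).$$
Consequently
$$\mu_1\le\frac{\kappa M}d\mu_0,\qquad\mu_2\le\frac{\kappa^2M^2}{d^2}\mu_0,\qquad J_1\le\frac{\kappa^2ME}{d^2}\mu_0 .$$
In particular $|T|\le\kappa^2ME\,R_d(M)$.

In $G$, only terms with $l_j,l_k\ge0$ are nonzero, and for these $l_jl_k\le(l_j+l_k+1)^2/4$. Hence
$$0\le G\le\frac14\binom d2\mu_2\le\frac{\kappa^2}4M^2R_d(M).$$
Since $R_d(M)=O(\xi)$, the lemma follows. ∎

## VII. Value of the constant and main theorem

We first identify the limit of $M^2R_d(M)$ at fixed $d$. The achievability half is that of [11].

**Lemma VII.1.** *For every $d\geq2$, $\lim_{M\to\infty}M^2R_d(M)=\Lambda_d/d$.*

*Proof.* For a function $u$ on the hyperplane $|x|=1$, with tangential gradient $\nabla u$, we have $\sum_{j<k}((\partial_j-\partial_k)u)^2=d\,\|\nabla u\|^2$ pointwise.

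Take $u\in C_c^\infty(\Omega_d)$, extend it antisymmetrically, and use the coefficients $c(l)\propto u(l/M)$. Convergence of Riemann sums, followed by the infimum over $u$, gives $\limsup M^2E_d(M)\le d\Lambda_d$.

Conversely, let $c_M$ be a minimizer at level $M$. Let $f_M$ be the step function on the hyperplane that is proportional to $c_M(l)$ on the Voronoi cell of $l/M$, normalized in $L^2$. It is antisymmetric, and
$$\sum_{j<k}M^2\big\|f_M\big(\cdot+(e_j-e_k)/M\big)-f_M\big\|^2=M^2E_d(M)=O_d(1).\tag{7.1}$$
The vectors $e_j-e_k$ generate the lattice. Chaining them gives $\|f_M(\cdot+h)-f_M\|=O_d(\|h\|+1/M)$ for every $h$ parallel to the hyperplane. The supports lie within $O_d(1/M)$ of the probability simplex.

By the Kolmogorov–Riesz theorem, along a subsequence realizing the lower limit, $f_M$ converges in $L^2$ to some $f$. This $f$ is antisymmetric, has norm one, and vanishes outside the simplex. The difference quotients in (7.1) converge weakly to $(\partial_j-\partial_k)f$. So $f\in H^1$ and $d\|\nabla f\|^2\le\liminf M^2E_d(M)$.

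The trace of $f$ vanishes on the walls $x_j=x_{j+1}$ by antisymmetry. It vanishes on $x_d=0$ because $f=0$ on the other side. Thus $f|_{\Omega_d}\in H^1_0(\Omega_d)$, and by antisymmetry $\|\nabla f\|^2\ge\Lambda_d$. ∎

**Theorem VII.2.** *Let $R$ be the minimal risk, Bayes or pointwise, for estimating $U\in SU(d)$ from $N$ uses. Let $M=N+d(d+1)/2$ and $C_d=\Lambda_d/d$. There is an absolute constant $\kappa_*$ such that, for all $d\ge2$ and $N\ge1$,*
$$\Big|R-\frac{C_d}{M^2}\Big|\le\kappa_*\Big(\frac{C_d}{M^2}\Big)^2.\tag{7.2}$$
*In particular,*
$$R=\frac{C_d}{N^2}-\frac{d(d+1)\,C_d}{N^3}+O\Big(\frac{d^8}{N^4}\Big).\tag{7.3}$$
*The constant $C_d$ satisfies*
$$\frac{4(A_d-a_1d^{1/3})^3}{27d}\le C_d\le\frac{4A_d^3}{27d},\tag{7.4}$$
*and hence $C_d=\frac{9\pi^2}{125}\big(d^4+\frac54d^3\big)+O(d^{8/3})$.*

*Proof.* We begin with (7.4). On the slice $|x|=s$, the function $\Phi$ of Section IV is antisymmetric and vanishes on the boundary of $s\Omega_d$. By (4.1) and Jensen's inequality,
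$$dy=\|\nabla\Phi\|^2\ge\Lambda_d\int\frac{\Phi^2}{|x|^2}\ge\frac{\Lambda_d}{m^2}.$$
This is the upper bound $C_d\le B_d$.

For the lower bound, let $u$ be the first Dirichlet eigenfunction of $s\Omega_d$. Consider the function
$$x'+\tau(1,\dots,1)\ \longmapsto\ u(x')\operatorname{Ai}(d^{2/3}\tau-a_1),\qquad x'\in s\Omega_d,\ \tau>0,$$
extended by zero and antisymmetrized. Its Rayleigh quotient for $-\Delta+|x|$ is $\Lambda_d/s^2+s+a_1d^{1/3}$. This is at least the antisymmetric ground energy $A_d$. Minimizing over $s$ gives $(27\Lambda_d/4)^{1/3}\ge A_d-a_1d^{1/3}$, which is the lower bound. The expansion of $C_d$ now follows from (2.3). In particular $C_d\asymp d^4$, so it is enough to prove $R=C_d/M^2+O(\xi^2)$.

Let $\xi_0\le 1$ be a small absolute constant, and suppose first that $\xi\le\xi_0/d$. By Lemmas V.1 and VI.2,
$$\|Kc\|^2=(M-1)(M-d)(1+O(\xi)),\qquad\|K^*c\|^2=M(M-d+1)(1+O(\xi)).$$
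Both vectors are therefore nonzero, and we may use them as trial vectors in (2.1). With (5.2), (5.3) and the bound on $T$, this gives
$$\frac{E_d(M-1)}{E_d(M)}\le1+\frac{2M-2d+1}{(M-1)(M-d)}+O\Big(\frac\xi M\Big),$$
$$\frac{E_d(M+1)}{E_d(M)}\le1-\frac{2M-2d-1}{M(M-d+1)}+O\Big(\frac\xi M\Big).$$
The two fractions on the right equal $2/M+3/M^2+O(d/M^3)$ and $2/M-3/M^2+O(d/M^3)$ respectively. Since $d/M^3\le\xi/M$, we obtain
$$(M\pm1)^2R_d(M\pm1)\le M^2R_d(M)\big(1+O(d^4/M^3)\big).$$

Use the upward inequality at $M$ and the downward inequality at $M+1$. Together they give
$$\Big|\log\frac{(M+1)^2R_d(M+1)}{M^2R_d(M)}\Big|=O\Big(\frac{d^4}{M^3}\Big).$$
The condition $\xi\le\xi_0/d$ persists as $M$ grows, so we may sum from $M$ to infinity. By Lemma VII.1, $M^2R_d(M)=C_d(1+O(\xi))$, as required.

Suppose next that $\xi>\xi_0/d$. Then $1/d=O(\xi)$. Proposition IV.2 gives $R=\gamma\xi+O(\xi^2)$, and (7.4) gives $C_d/M^2=\gamma\xi+O(\xi^2)$. This completes the proof of (7.2).

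Formula (7.3) follows by expanding $M^{-2}$ in powers of $1/N$. ∎

**Corollary VII.3.** *There is an absolute $\varepsilon_0>0$ such that, for all $d\geq2$ and $0<\varepsilon\le\varepsilon_0$, the least number of uses that achieves risk at most $\varepsilon$ is*
$$\Big\lceil\sqrt{C_d/\varepsilon}-\frac{d(d+1)}2+O(d^2\sqrt\varepsilon)\Big\rceil .$$

*Proof.* Put $M_\pm=\sqrt{C_d/\varepsilon}\,(1\pm2\kappa_*\varepsilon)$. For $\varepsilon_0$ small enough, (7.2) gives $R_d(\lceil M_+\rceil)\le\varepsilon<R_d(\lceil M_-\rceil-1)$. The claim follows because $R_d$ is nonincreasing. ∎

For $d=2$ the optimal risk is known to be $\sin^2(\pi/M)$ (see [2]). The case $d=3$ can also be solved exactly.

**Proposition VII.4.** *For $d=3$ and every $N\geq1$,*
$$R=\frac49\Big(\sin^2\frac{\pi}{N+6}+\sin^2\frac{2\pi}{N+6}+\sin^2\frac{3\pi}{N+6}\Big).$$

*Proof.* Regard $(l_1,l_2,l_3)$ as the successive gaps between three distinct points of $\mathbb Z/M\mathbb Z$, listed in cyclic order. Functions of $l$ that are invariant under cyclic permutations then correspond to antisymmetric, translation-invariant functions $\varphi$ on $(\mathbb Z/M\mathbb Z)^3$. Full antisymmetry in $l$ means $\varphi(-x)=\varphi(x)$. Moving one point by one step adds some $e_j-e_k$ to $l$, so $PwP$ becomes the sum of the three one-particle ring Laplacians.

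An eigenbasis is given by $\varphi_k=\det(e^{2\pi\mathrm ik_ax_b/M})$, where $k$ is a set of three residues with sum zero. The eigenvalue is $4\sum_a\sin^2(\pi k_a/M)$.

The even part of $\varphi_k$ vanishes exactly when the set $k$ is invariant under negation, since negation then acts on it as a transposition. A set with sum zero that is not invariant contains neither $0$ nor two opposite elements. The distances of its elements to $0$ are therefore three distinct positive integers, each at most $M/2$. The smallest eigenvalue is attained at $k=\{1,2,-3\}$. Dividing it by $d^2=9$ gives the formula. ∎

In both cases the coefficient of $M^{-4}$ is nonzero, so the power of $M$ in the remainder of (7.2) cannot be improved in general. The optimal constants compare with those of [7] as follows.

| $d$ | Kahn's constant [7,12] | optimal constant $C_d$ |
|---|---|---|
| $2$ | $10$ | $\pi^2$ |
| $3$ | $224/3$ | $56\pi^2/9$ |
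| $4$ | $275$ | between $125$ and $244$ |
| $10$ | $13398$ | between $6620$ and $8030$ |
| $\to\infty$ | $\sim1.5\,d^4$ | $\sim0.7106\,d^4$ |

## VIII. Conclusion

The optimal risk for estimating a unitary operation is $C_d/(N+d(d+1)/2)^2$, up to a relative error of the order of the risk, in every dimension. This determines the optimal constant left open in [7], the term that follows it, and the optimal number of uses at high precision. By the correspondence of [10], the same formulas give the optimal infidelity of deterministic port-based teleportation with $N+1$ ports.

We have not optimized the absolute constant $\kappa_*$. We also do not know whether $R\le C_d/M^2$ holds for all $N$ and $d$, as it does for $d=2$ and $d=3$.
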